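# The Limits of Chow-Liu and Bayesian Network Learning for General Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

From i.i.d. examples of real random variables, with no smoothness or tail conditions, we want to find the forest or Bayesian network closest to their distribution in Kullback-Leibler divergence. We determine exactly when this can be done consistently. An optimal forest can be learned if and only if the pairs that are allowed infinite mutual information contain no triangle. For distributions with a density with respect to some unknown product measure, we give a necessary and sufficient graphical condition for learning the best member of an arbitrary family of Bayesian networks. For the same distributions, we also decide which balanced linear combinations of entropies can be estimated when any given list of them is assumed finite: exactly the linear combinations of unconditional mutual informations that the assumption forces to be finite. In particular, no estimator of conditional mutual information is consistent whenever that quantity is finite. A single Bayesian description length attains all the positive results.

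## 1 Introduction

Learning a graphical model from data usually means comparing information quantities. For trees, the comparison reduces to the mutual informations of pairs, and a maximum weight spanning tree minimizes the K-L divergence from the true distribution (Chow and Liu 1968).

Suzuki (2012) proposed to run this algorithm on variables that need be neither discrete nor continuous. He estimated mutual information by a difference of Bayesian description lengths, proved consistency under conditions on the entropies relative to a given supporting measure, and pointed to Bayesian networks as a further application. We ask how far this program can be carried, by that method or by any other.

Several sufficient conditions are known. Histogram estimates of a finite mutual information are consistent (Barron et al 1992). An optimal forest can be found for smooth densities bounded away from zero (Liu et al 2011). An optimal tree can be found for every density whose pairwise mutual informations are finite (Györfi et al 2021). Consistency has also been asserted, under very weak conditions, for estimators of the divergence from a Bayesian network (Rahimzamani et al 2018) and of conditional mutual information (Mesner and Shalizi 2019).

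The closest negative results concern testing. Conditional independence admits no useful test of uniform level (Shah and Peters 2020), and no consistent test (Boeken et al 2026 for finite precision, Sutherland 2026 in general). They do not settle estimation or the choice of a best model. Some bounded measures of conditional dependence can always be estimated (Azadkia and Chatterjee 2021). Moreover, testing is already impossible for bounded densities on a cube, where every problem in this paper is solvable.

We prove three classifications. The first and third concern *regular* distributions, those with a density with respect to some product of σ-finite measures. The learner does not know these measures.

First, consider the linear combinations of entropies whose value does not depend on the supporting measures, and assume that some of them are finite. One of these can be estimated consistently if and only if it is a linear combination of unconditional mutual informations that are finite under the assumption (Section 4). It follows that the two consistency assertions above need an additional hypothesis.

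Second, let a graph Γ specify the pairs whose mutual information may be infinite. If Γ has no triangle, a Bayesian Chow-Liu algorithm finds an optimal forest with no further assumption. If Γ has a triangle, every method that is consistent for histograms fails on some exact Markov tree, where along a subsequence it returns forests of infinite divergence (Section 5.1).

Third, for an arbitrary family of Bayesian networks, we give a condition on parents and common ancestors that is necessary and sufficient for learning the best member. When it holds, minimizing a description length succeeds (Section 5.2).

The converses rest on the following idea. If every cut of a set $T$ of variables carries much information, then hashing the variables separately leaves a large dependence among all of $T$ and almost none within its proper subsets (Section 3.1). This isolates one coefficient of any information quantity. What the hashing discards can then be hidden from the learner (Sections 3.2 and 3.3).

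## 2 Divergences and Description Lengths

### 2.1 Forests and Bayesian Networks

Let $V=\{1,\dots,N\}$, and let $X=(X_i)_{i\in V}$ have law $P$ on $\mathbb R^N$. For disjoint $A,B,C\subseteq V$, we write $I(A;B|C)\in[0,\infty]$ for the conditional mutual information of $X_A,X_B$ given $X_C$. Logarithms are natural. We use the chain rules and the data processing inequality for general alphabets (Gray 2011).

Let $G$ be a directed acyclic graph (DAG) on $V$. Let $pa(v)$ be the parents of $v$, let $fa(v)=pa(v)\cup\{v\}$, and let $pr(v)$ be the predecessors of $v$ in a topological order. By the chain rule, the minimum of $D(P\|Q)$ over the laws $Q$ that factorize along $G$ is

$$D_G(P)=\sum_{v\in V} I\big(v;\,pr(v)\setminus pa(v)\,\big|\,pa(v)\big).\tag{1}$$

Factorization is equivalent to the conditional independences given by d-separation (Lauritzen et al 1990). Hence

$$I(A;B|C)\le D_G(P)\quad\text{if $C$ d-separates $A$ and $B$ in $G$.}\tag{2}$$

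We count each vertex among its own ancestors, so the empty set d-separates $A$ and $B$ exactly when they have no common ancestor. We write $G\preceq G'$ if every d-separation of $G'$ holds in $G$. In that case $D_{G'}\le D_G$.

For a forest with edge set $E$, we define $D_E$ by directing the edges away from arbitrary roots. Deleting an edge changes one term of (1), and gives

$$D_{E\setminus\{\{i,j\}\}}=D_E+I(i;j),\qquad \{i,j\}\in E.\tag{3}$$

### 2.2 Information Forms

A *form* is a formal sum $F=\sum_{\emptyset\ne S\subseteq V}c_SH(S)$ that is *balanced*: $\sum_{S\ni i}c_S=0$ for every $i$. We put $H(\emptyset)=0$.

Let $P$ be regular, that is, $P\ll\eta_1\otimes\dots\otimes\eta_N$ for some σ-finite $\eta_i$. With $f_S$ the density of $X_S$, define

$$\ell_F=-\sum_S c_S\log f_S(X_S).$$

By balance we may replace $f_S$ by $f_S/\prod_{i\in S}f_i$, so $\ell_F$ does not depend on the $\eta_i$. We say that $F$ is *finite* at $P$ if $\ell_F$ is integrable, and then put $F(P)=\mathbb E\,\ell_F$. For a random vector $Y$, we write $F(Y)$ for the value at its law.

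The quantities $I(A;B|C)$ and $D_G=\sum_v\{H(fa(v))-H(pa(v))\}-H(V)$ are forms. For them $\ell_F$ is a log likelihood ratio, so its negative part is integrable and its mean is the usual value in $[0,\infty]$.

Let $K(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}H(S)$, the interaction information up to sign (see Han 1975). Möbius inversion gives $H(S)=\sum_{T\subseteq S}K(T)$, and therefore

$$F=\sum_{|T|\ge2}b_T(F)K(T),\qquad b_T(F):=\sum_{S\supseteq T}c_S.\tag{4}$$

In particular,

$$I(A;B|C)=-\sum\{K(T):T\subseteq A\cup B\cup C,\ T\text{ meets both }A\text{ and }B\}.\tag{5}$$

A *cut* of $T$ is a partition into nonempty sets $A,B$. Substituting $H(A'\cup B')=H(A')+H(B')-I(A';B')$ in the definition of $K(T)$, we get for every cut

$$K(T)=-\sum_{\emptyset\neq A'\subseteq A,\ \emptyset\ne B'\subseteq B}(-1)^{|T|-|A'|-|B'|}I(A';B').\tag{6}$$

Each mutual information in (6) is at most $I(A;B)$.

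### 2.3 The Bayesian Estimator

We use a variant of the estimators in (Suzuki 2012, 2016) that needs no supporting measure. Cut $\mathbb R$ into $m$ intervals at the first $m-1$ terms of a fixed enumeration of the rationals, and let $[X]_m$ be $X$ quantized in each coordinate. These partitions are nested and generate the Borel sets. Hence every unconditional mutual information of $[X]_m$ increases to that of $X$ (Gray 2011).

Given $n$ examples, let $m=\lceil\log n\rceil$. For $S\ne\emptyset$, let $n_1,\dots,n_M$ be the counts in the $M=m^{|S|}$ cells for $X_S$, and let $\hat p_S$ and $p_S$ be the empirical and true cell probabilities. The measure of Krichevsky and Trofimov (1981) is

$$R^n(S)=\frac{\Gamma(M/2)\prod_a\Gamma(n_a+1/2)}{\Gamma(n+M/2)\,\Gamma(1/2)^M},$$

where, in this formula only, $\Gamma$ is the gamma function. We define

$$\hat F_n=-\frac1n\sum_Sc_S\log R^n(S),\qquad J(i,j)=\frac1n\log\frac{R^n(\{i,j\})}{R^n(\{i\})R^n(\{j\})}.$$

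Stirling's formula gives, uniformly in the counts and in $2\le M\le n$,

$$-\log R^n(S)=nH(\hat p_S)+\frac{M-1}2\log n+O(M\log M).\tag{7}$$

For every multinomial distribution on $M$ cells, $\mathbb E\exp\{nD(\hat p_S\|p_S)/2\}\le2^{M-1}$ (Agrawal 2020). So the inequality

$$nD(\hat p_S\|p_S)\le (M/4)\log n\tag{8}$$

fails with probability at most $2^Mn^{-M/8}$, which is summable in $n$. Almost surely, (8) holds for all $S$ and all large $n$.

Pinsker's inequality then gives $\|\hat p_S-p_S\|_1\le\theta:=\sqrt{M\log n/(2n)}$, so that $|H(\hat p_S)-H(p_S)|\le\theta\log(M/\theta)\to0$. If $X_i,X_j$ are independent, their empirical mutual information is at most $D(\hat p_{\{i,j\}}\|p_{\{i,j\}})$. By (7) and (8),

$$nJ(i,j)\le\Big\{\frac{m^2}4-\frac{(m-1)^2}2\Big\}\log n+O(m^2\log m),$$

which is eventually negative. We have shown the following.

**Proposition 1.** For every law $P$, almost surely:

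1. $\hat F_n-F([X]_m)\to0$ for every form $F$;
2. the estimate of each $I(A;B)$ converges to $I(A;B)\in[0,\infty]$;
3. for all large $n$, $J(i,j)>0$ if and only if $I(i;j)>0$.

## 3 Hiding Information from a Learner

### 3.1 Isolating One Coefficient

Let $Y=(Y_i)_{i\in V}$ take finitely many values, and let $Y^t$ consist of $t$ independent copies. Fix $T\subseteq V$ with $d=|T|\ge2$. Suppose that $I(A;B)\ge\kappa>0$ for every cut of $T$. Put $\gamma=2^{-d}\kappa$ and $h(U)=H(Y_U)$. For a vector $a$, write $a(U)=\sum_{i\in U}a_i$.

We hash each $Y_i^t$ by random binning (Slepian and Wolf 1973). The resulting entropies are an instance of the convolution in (Matúš 2007), and cuts play a similar role in secret key agreement (Csiszár and Narayan 2004). What matters here is the choice of rates.

Order $T$ uniformly at random, and let $a_i$ be the average conditional entropy of $Y_i$ given its predecessors (the Shapley value). Then $a(T)=h(T)$. Let $\emptyset\ne U\subsetneq T$. In every order, the conditional entropies of the members of $U$ sum to at most $h(U)$. When $U$ comes last, which has probability at least $2^{-d}$, they sum to $h(U)-I(U;T\setminus U)$. So $a(U)\le h(U)-\gamma$, and the rates $r_i=a_i+\gamma/d$ satisfy

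$$r(U)\le h(U)\quad(U\subsetneq T),\qquad r(T)=h(T)+\gamma.$$

Consequently, for $S\subseteq T$,

$$\rho(S):=\min_{U\subseteq S}\{h(U)+r(S\setminus U)\}=\begin{cases}r(S),&S\ne T,\\ h(T),&S=T.\end{cases}$$

For $i\in T$, let the $q_i$ be independent uniformly random functions from the range of $Y_i^t$ to sets of size $\lceil e^{tr_i}\rceil$. For $i\notin T$, let $q_i$ be constant. Put $Z_i=q_i(Y_i^t)$. For every choice of $q$ and every $S\subseteq T$,

$$H(Z_S)\le t\rho(S)+d\log2.\tag{9}$$

For the reverse bound, fix a value $y$ of $Y_S^t$, and classify the other values by the set $U$ of coordinates on which they agree with $y$. With $p$ denoting the probabilities of the marginals of $Y^t$,

$$\mathbb E_q\Pr\{Z_S=q_S(y)\}\le\sum_{U\subseteq S}p(y_U)\,e^{-tr(S\setminus U)}.$$

Jensen's inequality and the law of large numbers in $L^1$ yield

$$\mathbb E_qH(Z_S)\ge\mathbb E\min_{U\subseteq S}\{-\log p(Y^t_U)+tr(S\setminus U)\}-d\log2=t\rho(S)-o(t).$$

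The gaps in (9) are nonnegative and their sum has mean $o(t)$. So some choice of $q$ makes all of them $o(t)$. For that choice and every $S\subseteq V$,

$$H(Z_S)/t\to r(S\cap T)-\gamma\,1[S\supseteq T].$$

The terms $r(S\cap T)$ cancel in a balanced sum. Thus we have

**Lemma 1.** Let $Y$ be finite-valued, let $|T|\ge2$, and let every cut of $T$ have mutual information at least $\kappa>0$. There are coordinatewise maps $q=q^{(t)}$ such that, for every form $F$,

$$\frac1tF(q(Y^t))\to-2^{-|T|}\kappa\,b_T(F)\qquad(t\to\infty).$$

### 3.2 Imitating a Hashed Source

The constructions in this subsection and the next adapt those used against tests by Shah and Peters (2020) and, most closely, Sutherland (2026).

A *histogram* is a law whose Lebesgue density is a finite linear combination of indicators of bounded boxes. Every form is finite at a histogram.

Let $Y$ be finite-valued and let $q$ be a coordinatewise map. For each $i$, assign to the values $z$ of $q_i$ disjoint intervals $\Delta_{i,z}$ of lengths $|q_i^{-1}(z)|$. Cut $\Delta_{i,z}$ into pieces of length $1/k$, and deal them in cyclic order to the elements of $q_i^{-1}(z)$. Each element receives a set of measure one.

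We define two histograms. In both, we draw $Y$ and then draw the coordinates independently.

- Under $\mu^{(k)}$, the coordinate $X_i$ is uniform on the set dealt to $Y_i$.
- Under $\bar\mu$, it is uniform on $\Delta_{i,q_i(Y_i)}$.

Both densities are at most one. Under $\mu^{(k)}$, each $\ell_F$ is distributed as it is for $Y$. By balance, $F(\bar\mu)=F(q(Y))$.

As $k\to\infty$, the uniform law on the set dealt to $y$ converges on every interval to the uniform law on $\Delta_{i,q_i(y)}$. Hence $\mu^{(k)}\to\bar\mu$ on boxes. For fixed $n$, $\varepsilon\in(0,1)$ and a histogram $\nu$, it follows that

$$\{(1-\varepsilon)\nu+\varepsilon\mu^{(k)}\}^n(\mathcal B)\to\{(1-\varepsilon)\nu+\varepsilon\bar\mu\}^n(\mathcal B)\tag{10}$$

for every box $\mathcal B\subseteq(\mathbb R^N)^n$. The densities in (10) have a common bound and a common bounded support. Bounded Borel sets can be approximated in Lebesgue measure by finite disjoint unions of boxes, so (10) holds for every Borel set.

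### 3.3 A Diagonal Construction

Let $\mu_0,\mu_1,\dots$ be histograms on cubes $\Lambda_j^N$, where the intervals $\Lambda_j$ are disjoint. Let $P=\sum\varepsilon_j\mu_j$, with weights of finite entropy $H(\varepsilon)$, and put $\sigma_F=\sum_Sc_S$. On the $j$th cube, $\ell_F$ for $P$ equals $\ell_F$ for $\mu_j$ minus $\sigma_F\log\varepsilon_j$. So $F$ is finite at $P$ if $\sum\varepsilon_j\mathbb E_{\mu_j}|\ell_F|<\infty$, and then

$$F(P)=\sum_j\varepsilon_jF(\mu_j)+\sigma_FH(\varepsilon).\tag{11}$$

For $I(A;B|C)$ and $D_G$, (11) also holds when the value is infinite. The constant $\sigma_F$ is one for $I(A;B)$, zero for $I(A;B|C)$ with $C\neq\emptyset$, and the number of parentless vertices minus one for $D_G$.

A *rule* is a sequence of measurable functions $\varphi_n$ of $n$ examples. Suppose that each histogram $Q$ has a measurable set $\mathcal A(Q)$ of acceptable answers, and that

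$$Q^n\{\varphi_n\in\mathcal A(Q)\}\to1\quad\text{for every histogram }Q.\tag{12}$$

Given a histogram $\mu_0$ on a cube $\Lambda_0^N$ with density at most one, and an integer $n_0\ge1$, we proceed as follows.

1. $P_0\leftarrow\mu_0$.
2. For $j=1,2,\dots$:
   - (a) Choose $0<\varepsilon_j\le2^{-j-1}/n_{j-1}$ and a pair $(Y,q)$. Place its histograms $\bar\mu,\mu^{(k)}$ in a cube $\Lambda_j^N$, with $\Lambda_j$ disjoint from the earlier intervals.
   - (b) $Q_j\leftarrow P_{j-1}+\varepsilon_j(\bar\mu-\mu_0)$. By (12), choose $n_j>n_{j-1}$ so that $\{\varphi_{n_j}\in\mathcal A(Q_j)\}$ has probability at least $1-2^{-j}$ under $Q_j$.
   - (c) $\mu_j\leftarrow\mu^{(k)}$ and $P_j\leftarrow P_{j-1}+\varepsilon_j(\mu_j-\mu_0)$. By (10), choose $k$ so that the same event has probability at least $1-2\cdot2^{-j}$ under $P_j$.
3. $P\leftarrow\sum_{j\ge0}\varepsilon_j\mu_j$, where $\varepsilon_0=1-\sum_{j\ge1}\varepsilon_j\ge1/2$.

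The total variation distance between $P^{n_j}$ and $P_j^{n_j}$ is at most $n_j\sum_{l>j}\varepsilon_l\le2^{-j}$. Also $\varepsilon_j\le2^{-j-1}/n_0$ for $j\ge1$. Thus we have

**Proposition 2.** Assume (12). However the choices in step (a) are made, $P$ has a Lebesgue density bounded by one, and

$$P^{n_j}\{\varphi_{n_j}\in\mathcal A(Q_j)\}\ge1-3\cdot2^{-j}.$$

The entropies of the weights of $P$ and of all the $Q_j$ are at most a number $h_0$ that depends only on $n_0$ and tends to zero as $n_0\to\infty$.

In words, at sample size $n_j$ the rule answers as if the $j$th component had been hashed.

## 4 Estimation of Information Forms

Let $\mathcal L$ be a finite set of forms, and let $\mathcal P(\mathcal L)$ be the regular laws at which all of them are finite. This class contains every histogram. We call $T$ *split* if it has a cut $(A,B)$ with $I(A;B)<\infty$ throughout $\mathcal P(\mathcal L)$.

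To apply Lemma 1, we must pass from an infinite mutual information to finite alphabets while keeping $\mathcal L$ bounded. Quantization alone need not do this, so we truncate first.

Let $\nu\in\mathcal P(\mathcal L)$ have $I(A;B)=\infty$, and take its marginals as the $\eta_i$. Let $\Omega=\{f_V\le M\}$, with $M$ so large that $p=\nu(\Omega)\ge1/2$. The law $\nu'=\nu(\cdot|\Omega)$ has marginal densities $f_Su_S/p$, where $u_S=\nu(\Omega|X_S)$. We have

$$\mathbb E_{\nu'}|\log u_S|=p^{-1}\mathbb E_\nu[-u_S\log u_S]\le2/e,\qquad|\log p|\le\log2.$$

Hence, for every form, the versions of $\ell_F$ for $\nu$ and $\nu'$ differ by at most $2\sum|c_S|$ in $L^1(\nu')$. For $L\in\mathcal L$, this bounds $|L(\nu')|$ by $2\mathbb E_\nu|\ell_L|+2\sum|c_S|$, independently of $M$. It also shows that the value of $I(A;B)$ at $\nu'$ is at least $p^{-1}\int_\Omega\ell_{I(A;B)}\,d\nu-6$, which tends to infinity with $M$.

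The marginal densities of $\nu'$ are bounded, and the $\eta_i$ are probability measures. By martingale convergence and bounded convergence, $F([X]_m)\to F(\nu')$ for $X\sim\nu'$ and every form $F$. Thus we have

**Lemma 2.** If $I(A;B)$ is infinite somewhere on $\mathcal P(\mathcal L)$, there are finite-valued vectors on which $\sum_{L\in\mathcal L}|L|$ stays bounded and $I(A;B)$ is arbitrarily large.

Now fix $F\in\mathcal L$. We distinguish two cases.

*Every $T$ with $b_T(F)\ne0$ is split.* By (4) and (6), $F$ is a linear combination of mutual informations that are finite on $\mathcal P(\mathcal L)$. Both $\ell_F$ and $\hat F_n$ are linear in $F$. So for any such combination, Proposition 1 gives $\hat F_n\to F(P)$ almost surely.

*Some nonempty $T$ with $b_T(F)\ne0$ is not split.* By balance, $|T|\ge2$. Apply Lemma 2 to each cut of $T$, take the resulting vectors independent, and join them coordinatewise. Forms add under this operation, and mutual informations are nonnegative. So there is a constant $C$ such that, for every $\kappa$, some finite-valued $Y$ has $\sum_L|L(Y)|\le C$ and mutual information at least $\kappa$ across every cut of $T$.

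Let $\varphi_n$ converge in probability to $F(Q)$ at every histogram $Q$. We use Proposition 2 with $\mathcal A(Q)=[F(Q)-1,F(Q)+1]$ and $\mu_0$ uniform on a unit cube. At stage $j$, take $Y$ with $2^{-|T|}\kappa|b_T(F)|\ge j2^{j+1}$. By the law of large numbers in $L^1$ and Lemma 1, we can choose $t\ge2n_{j-1}$ and $q$ so that

$$\sum_{L\in\mathcal L}\mathbb E|\ell_L(Y^t)|\le(C+1)t,\qquad|F(q(Y^t))|\ge j2^jt.$$

Use the pair $(Y^t,q)$ and the weight $\varepsilon_j=2^{-j}/t$. Then $\sum_j\varepsilon_j\mathbb E_{\mu_j}|\ell_L|\le C+1$ for each $L\in\mathcal L$, so $P\in\mathcal P(\mathcal L)$. On the other hand, (11) gives

$$|F(Q_j)|\ge j-(C+1)-|\sigma_F|h_0.$$

Therefore $|\varphi_{n_j}|\to\infty$ in probability under $P$. The two cases together prove the following.

**Theorem 1.** Let $\mathcal L$ be a finite set of forms and let $F\in\mathcal L$. The following are equivalent:

1. some estimator converges in probability to $F(P)$ for every $P\in\mathcal P(\mathcal L)$;
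2. $\hat F_n\to F(P)$ almost surely for every $P\in\mathcal P(\mathcal L)$;
3. $F$ is a linear combination of unconditional mutual informations, each finite throughout $\mathcal P(\mathcal L)$;
4. every nonempty $T$ with $b_T(F)\ne0$ is split.

If they fail, every estimator that is consistent at all histograms tends to infinity in absolute value, in probability along a subsequence, at some $P\in\mathcal P(\mathcal L)$ with a bounded Lebesgue density.

**Example 1.** Let $F=I(1;2|3)$, for which $b_{\{1,2\}}(F)=-1$. Here the construction is explicit. At stage $j$, take $Y_1=Y_2=Y_3=W$ with $\varepsilon_jH(W)\ge j$. Let $q_1,q_2$ be identities and let $q_3$ be constant. By (11), $F(Q_j)\ge j$ and $F(P)=0$. So every estimator of conditional mutual information that is consistent at histograms diverges along a subsequence at some bounded density with exact conditional independence.

This $P$ and all histograms have no atoms and a bounded conditional density ratio with integrable logarithm. They therefore satisfy the distributional hypotheses of Theorems 1 and 2 in (Rahimzamani et al 2018) and of Theorems 3.1 and 3.2 in (Mesner and Shalizi 2019), in the versions cited below. The consistency asserted there cannot hold without a further assumption.

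**Example 2.** The dual total correlation $F=\sum_iH(V\setminus\{i\})-(N-1)H(V)$ equals $\sum_iI(i;\{l:l>i\}\,|\,\{l:l<i\})$ for every ordering of $V$. If it is finite, then each $I(i;V\setminus\{i\})$ is finite, as we see by putting $i$ first. So for $\mathcal L=\{F\}$, every $T$ with $|T|\ge2$ is split. This sum of conditional mutual informations can thus be estimated at every regular law where it is finite.

## 5 Learning Graphs Based on the MDL

A member of a family of graphs is *optimal* for $P$ if it minimizes the divergence within the family. If all the divergences are infinite, all members are optimal. A rule is *consistent* at $P$ if its output is optimal with probability tending to one.

### 5.1 Forests

The Bayesian Chow-Liu algorithm examines the pairs with $J(i,j)>0$ in decreasing order of $J(i,j)$, and keeps each pair that does not close a cycle. For a graph Γ on $V$, let $\mathcal P_\Gamma$ be the set of all laws, regular or not, with $I(i;j)<\infty$ whenever $\{i,j\}$ is not an edge of Γ.

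*Suppose that Γ has no triangle.* Let $P\in\mathcal P_\Gamma$, and let $E_\infty$ be the set of pairs with infinite mutual information. By Proposition 1, independent pairs are eventually never chosen. To prove optimality, we may assume that some forest has finite divergence.

Every forest $E$ with $D_E<\infty$ contains $E_\infty$. Indeed, suppose that $\{i,j\}\in E_\infty\setminus E$. By (2), $i$ and $j$ lie in one component of $E$. Let $l$ be an interior vertex of the path between them. Then

$$\infty=I(i;j)\le I(i;l)+I(i;j|l)\le I(i;l)+D_E.$$

So $I(i;l)=\infty$, and likewise $I(j;l)=\infty$. This is a triangle in Γ, a contradiction.

In particular, $E_\infty$ is a forest. For every forest $E\supseteq E_\infty$, (3) gives

$$D_{E_\infty}=D_E+\sum_{\{i,j\}\in E\setminus E_\infty}I(i;j).$$

Taking $E$ with finite divergence shows that the left side is finite. So the optimal forests are those that contain $E_\infty$ and maximize the last sum.

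By Proposition 1, for large $n$ the values $J(i,j)$ respect every strict inequality among the $I(i;j)$, and are positive exactly for the dependent pairs. The algorithm is then a run of Kruskal's algorithm for the true weights, with $\infty$ replaced by a number larger than all the finite weights. It takes $E_\infty$ first and returns a forest of maximum weight, which is optimal.

*Suppose that Γ contains the triangle $\{1,2,3\}$.* Take a rule that is consistent at all histograms. We use Proposition 2, with $\mathcal A(Q)$ the optimal forests and $\mu_0$ uniform on a unit cube. At stage $j$, fix any admissible $\varepsilon_j$. Let $U,U',W$ be independent and finite-valued, each of entropy $s_j$, where $\varepsilon_js_j>1+\sum_{l<j}\varepsilon_ls_l$. Put

$$Y_1=(U,W),\qquad Y_2=(U,U',W),\qquad Y_3=(U',W),$$

and let the other coordinates be constant. Let $q_1,q_3$ extract $W$, and let $q_2$ be constant.

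By (11), each pairwise mutual information at $Q_j$ is the entropy of the weights plus

- $\sum_{l\le j}\varepsilon_ls_l$ for $\{1,3\}$,
- $2\sum_{l<j}\varepsilon_ls_l$ for $\{1,2\}$ and $\{2,3\}$,
- zero for every other pair.

Thus $\{1,3\}$ is strictly the heaviest pair, and it belongs to every forest in $\mathcal A(Q_j)$.

Now apply (11) to the final law $P$. The pairs outside the triangle have finite mutual information, so $P\in\mathcal P_\Gamma$. The star with center 2 has divergence zero. Moreover,

$$I(1;2|3)=I(2;3|1)=\sum_j\varepsilon_js_j=\infty.$$

In a forest containing $\{1,3\}$, either 3 separates 1 from 2, or 1 separates 2 from 3. By (2), such a forest has infinite divergence. Thus we have

**Theorem 2.** Some rule for choosing a forest is consistent throughout $\mathcal P_\Gamma$ if and only if Γ has no triangle.

1. If Γ has no triangle and $P\in\mathcal P_\Gamma$, then almost surely, for all large $n$, the Bayesian Chow-Liu algorithm returns an optimal forest with no edge between independent variables.
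2. If Γ has a triangle, then for every rule consistent at all histograms there is a $P\in\mathcal P_\Gamma$ with a bounded density that factorizes along a tree, such that along a subsequence the rule returns a forest of infinite divergence with probability tending to one.

### 5.2 Bayesian Networks

A nonempty set $T$ is a *family set* of a DAG $G$ if $v\in T\subseteq fa(v)$ for some $v$. This vertex is unique by acyclicity, and we call it the *head* of $T$. Let $\mathcal C_G$ be the collection of family sets. Its indicator is the characteristic imset of Studený et al (2010). Since $H(fa(v))-H(pa(v))$ is the sum of $K(T)$ over the family sets with head $v$,

$$D_G=-\sum_{T\notin\mathcal C_G}K(T).\tag{13}$$

We call $T$ *linked* in $G$ if the two sides of every cut of $T$ have a common ancestor. Family sets are linked. If $T$ is not linked, then (2) and (6) express $K(T)$ through mutual informations bounded by $D_G$.

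Let $\mathcal G$ be any nonempty family of DAGs on $V$. A member $G$ is *maximal* if $G\preceq G'\in\mathcal G$ implies $G'\preceq G$. Some maximal member is always optimal. The *MDL rule* returns a maximal member that minimizes

$$-\sum_{v\in V}\log\frac{R^n(fa(v))}{R^n(pa(v))},\qquad R^n(\emptyset):=1.$$

Equivalently, it minimizes the estimate $\hat D_G$. We will show that the following condition decides learnability.

> **(C)** For any two maximal members $G,G'$, every family set of $G'$ that is linked in $G$ is a family set of $G$.

*Suppose that (C) holds.* Let $P$ be regular, and let $G,G'$ be maximal with $D_G(P)<\infty$. We claim that, almost surely,

$$\hat D_{G'}-\hat D_G\to D_{G'}(P)-D_G(P)\in(-\infty,\infty].\tag{14}$$

If the minimum divergence is finite, then applying (14) to an optimal $G$ shows that the MDL rule eventually rejects every member that is not optimal. If it is infinite, there is nothing to prove.

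By (13), $D_{G'}-D_G=\Phi-\Psi$, where

$$\Phi=-\sum_{T\in\mathcal C_G\setminus\mathcal C_{G'}}K(T),\qquad\Psi=-\sum_{T\in\mathcal C_{G'}\setminus\mathcal C_G}K(T).$$

By (C), $\Psi$ is a linear combination of mutual informations bounded by $D_G$, and $\Phi$ is one of mutual informations bounded by $D_{G'}$. Proposition 1 therefore gives (14) when $D_{G'}(P)<\infty$. It remains to show that $\hat\Phi_n\to\infty$ when $D_{G'}(P)=\infty$.

We first decompose $\Phi$. Here $pa$ and $fa$ refer to $G$. For $v\in W\subseteq fa(v)$, put

$$\phi_v(W)=-\sum\{K(T):v\in T\subseteq W,\ T\notin\mathcal C_{G'}\},$$

so that $\Phi=\sum_v\phi_v(fa(v))$. By induction on $|W|$, the form $\phi_v(W)$ is a possibly empty sum of terms

$$I(v;B|A),\qquad A,B\subseteq pa(v),\quad A\cup\{v\}\text{ and }B\text{ have no common ancestor in }G'.\tag{15}$$

There are two cases.

- If $W$ is not linked in $G'$, write $W=(A\cup\{v\})\cup B$ for a cut without a common ancestor. A subset of $W$ that contains $v$ and meets $B$ is not linked in $G'$, so it is not in $\mathcal C_{G'}$. By (5), $\phi_v(W)=\phi_v(A\cup\{v\})+I(v;B|A)$.
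- If $W$ is linked in $G'$, then (C) shows that it is a family set of $G'$, say with head $w$. Every subset of $W$ containing $w$ is then in $\mathcal C_{G'}$. So $\phi_v(W)=0$ if $w=v$, and $\phi_v(W)=\phi_v(W\setminus\{w\})$ otherwise.

Since $D_G$ and $\Psi$ are finite at $P$ and $D_{G'}$ is not, some term (15) of $\Phi$ is infinite. Choose such a term $I(v;B|A)$ with $v$ earliest in a topological order of $G$.

Let $P'$ be the regular law obtained by replacing $X_v$ and all later variables by constants. In (1) and in the decomposition of $\Phi$, the terms belonging to earlier vertices are unchanged, and the others become zero. So $D_G$ and $\Phi$ are finite at $P'$. Hence so are $\Psi$ and $D_{G'}=D_G+\Phi-\Psi$.

By (2), $I(A;B)\le D_{G'}(P')<\infty$. This mutual information is the same under $P$ and $P'$, because $A$ and $B$ precede $v$. Now the identity

$$I(v;B|A)=I(A\cup\{v\};B)-I(A;B)$$

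shows that the value of the chosen term at $[X]_m$ tends to infinity. All other terms of $\Phi([X]_m)$ are nonnegative. Proposition 1 gives $\hat\Phi_n\to\infty$, which proves (14).

*Suppose that (C) fails.* Then there are a maximal $G$ and a set $T\notin\mathcal C_G$, linked in $G$, for which $\mathcal G_T=\{G'\in\mathcal G:T\in\mathcal C_{G'}\}$ is not empty. Note that $|T|\ge2$.

Attach independent fair bits to the vertices, and let $Y_v$ list the bits of the ancestors of $v$ in $G$. Then $D_G(Y)=0$, and every cut of $T$ has mutual information at least $\log2$. By Lemma 1 and (13), with $\gamma=2^{-|T|}\log2$,

$$\frac1tD_{G'}(q(Y^t))\to\begin{cases}0,&G'\in\mathcal G_T,\\ \gamma,&G'\in\mathcal G\setminus\mathcal G_T.\end{cases}\tag{16}$$

There is a finite-valued law whose conditional independences are exactly the d-separations of $G$ (Meek 1995). Spread it over unit cells to obtain a histogram $\mu_0$. If $D_{G'}(\mu_0)=0$ for a member $G'$, then $G\preceq G'$, and maximality implies that $D_G=D_{G'}$ at every law. By (16), this is impossible for $G'\in\mathcal G_T$. Hence

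$$\delta:=\min_{G'\in\mathcal G_T}D_{G'}(\mu_0)>0.$$

Take a rule that is consistent at all histograms. Apply Proposition 2 with $\mathcal A(Q)$ the optimal members, and with $n_0$ so large that $Nh_0<\delta/4$. At stage $j$, fix $\varepsilon_j$ and use the pair $(Y^t,q)$. By (11), $D_{G'}(Q_j)$ is $\varepsilon_jD_{G'}(q(Y^t))$ plus a number that does not depend on $t$. By (16), we can therefore choose $t$ so large that $\mathcal A(Q_j)\subseteq\mathcal G_T$.

Under the final law $P$, the rule thus returns a member of $\mathcal G_T$ at the sample sizes $n_j$, with probability tending to one. But $D_G(\mu_j)=0$ for all $j\ge0$, so (11) gives

$$D_G(P)\le Nh_0<\delta/4,\qquad D_{G'}(P)\ge\varepsilon_0\delta\ge\delta/2\quad(G'\in\mathcal G_T).$$

No member of $\mathcal G_T$ is optimal for $P$. Thus we have

**Theorem 3.** For a nonempty family $\mathcal G$ of DAGs on $V$, the following are equivalent:

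1. some rule is consistent at every law with a bounded Lebesgue density on $\mathbb R^N$;
2. for every regular law, the MDL rule almost surely returns an optimal member for all large $n$;
3. condition (C) holds.

**Example 3.** A family of two distinct spanning trees violates (C), because an edge of one that is missing from the other is linked in the other. So even the better of two given trees cannot be chosen consistently for all bounded densities. In contrast, the family of the three colliders $1\to3\leftarrow2$, $1\to2\leftarrow3$, $2\to1\leftarrow3$ satisfies (C), because in each of them every linked set is a family set.

**Example 4.** On four vertices, let $G$ have the edges $1\to2\to3$, and let $G'$ have the edges $1\to2$ and $3\to4$. The family $\{G,G'\}$ satisfies (C), so the better member can be learned. Yet the construction of Example 1, conditioning on $X_2$ and taking $Y_4$ constant, shows that $D_G$ cannot be estimated consistently on the class where it is finite. Choosing a graph can therefore be possible when estimating its divergence is not.

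## 6 Concluding Remarks

We have found the exact boundary in three problems for i.i.d. real random variables:

1. **Estimation.** For regular laws, under any finite list of finiteness assumptions on forms, the estimable forms in the list are the linear combinations of mutual informations that the list keeps finite.
2. **Forests.** For arbitrary laws, infinite mutual information obstructs learning only when it is allowed on a triangle.
3. **Bayesian networks.** For regular laws, condition (C) decides whether the best member of a family can be learned.

In each problem, the Bayesian description lengths of Section 2.3 succeed on the whole class whenever any method does.

The results are asymptotic, with $N$ fixed. The counterexamples have bounded densities but some infinite unconditional mutual information, which Proposition 1 shows to be unavoidable. Extending Theorems 1 and 3 to laws that are not regular remains open.
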